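# The cost of tuning weighted posteriors under surrogate model error: sharp bounds for selecting and averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted cross-entropy posteriors limit the effect of surrogate error in Bayesian inverse problems by bounding the loss. Their weight can be tuned with solves of the true forward model, and we determine what $M$ such solves achieve. Regret is measured in expected log posterior density at the true parameter, against the best loss that is a nondecreasing function of the misfit with values in $[0,B]$, $B\ge1$. For any prior, surrogate and forward model, selecting the empirically best loss has regret $O(B/\sqrt M)$. Averaging posteriors achieves $O((B/M)^{2/3})$ for $M\ge B$, and regret logarithmic in $B/(M+1)$ for smaller budgets. We prove matching worst-case lower bounds for every smooth injective surrogate with full-rank Jacobian and more outputs than parameters. These assume a regular prior in dimension $d$, small Gaussian noise of level $\sigma$, $B=d\log(1/\sigma)$, and $M$ at most a small power of $1/\sigma$. They allow adaptively placed solves. In this regime, constant regret takes order $B^2$ solves by selection and order $B$ solves by averaging.

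## 1 Introduction

Replacing an expensive forward model by a surrogate, such as a Gaussian process (GP) emulator, makes a Bayesian inverse problem affordable. The resulting posterior converges to the exact one as the surrogate error vanishes (Stuart and Teckentrup, 2018). When that error exceeds the noise level, however, it can concentrate in the wrong place.

Reimann et al. (2026) address this by generalised Bayesian inference (Bissiri et al., 2016). Following Duran-Martin et al. (2024), they multiply the misfit by a weight, and they prove global bias robustness when the weighted loss is bounded. Their best numerical results rely on offline tuning: parameters are drawn from the prior, data are simulated with the true model, and the weight with the lowest negative log posterior density (NLPD) is selected. This step is a substantial part of the cost. Their surrogate is trained on five solves, while tuning uses fifty simulated observations. They also find the inverse multi-quadratic (IMQ) shape unsuitable for parameter-dependent, or dynamic, weights, and leave the design of such weights open.

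**Setup and motivation.** We observe
$$Y=G(\vartheta)+\eta,\qquad \vartheta\in T\subset\mathbb R^d,\quad Y\in\mathbb R^{d_y},\tag{1}$$
where $\vartheta$ follows the prior and the noise $\eta$ is independent with known law. A surrogate $\tilde G$ is free to evaluate, but $G$ may be evaluated only $M$ times. The same solves that tune a parameter of the weight could be used to learn its whole shape. We ask how close this can come to the best dynamic weight, and whether selecting one weight is the right use of the budget.

Schneider and Helin (2026) fit a Gaussian error model by the same criterion and prove consistency as $M\to\infty$. Lee et al. (2025) give asymptotics for finitely many hyperparameters of a generalised posterior, and Yao et al. (2024) stack given posterior approximations. Our question is also related to monotone density estimation. There, Birgé (1987) found the $L^1$ risk $(B/M)^{1/3}$, with $B$ the logarithmic range of the class. Hore et al. (2026) obtain the rate $M^{-2/3}$ in log loss for a well-specified monotone density, with constants depending on its range. Without that assumption, their bound on the average regret is of order $\sqrt{\log M/M}$. Our model is misspecified, its normalising constant varies with the observation, and the dependence on $B$ is the main issue.

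It is known that selection can be worse than averaging, for finite families (Juditsky et al., 2008) and for logistic regression and other parametric models (Hazan et al., 2014; Foster et al., 2018; Marsden et al., 2021). We show that surrogate error forces such a gap in every regular overdetermined inverse problem, and we find its size.

**Relevance, contribution and structure.** Let $B$ bound the weighted loss. Our contributions are

- the regret $B/\sqrt{M+1}$ for selection, attained by NLPD tuning over all shapes, with a matching lower bound for every way of selecting a nondecreasing loss;
- averaging procedures with regret $(B/M)^{2/3}$ for $M\ge B$, without logarithmic factors, and with logarithmic regret for $M<B$; and
- a matching lower bound for all procedures, including those that place solves adaptively or retrain the surrogate.

The upper bounds hold for every model. The lower bounds need a regular surrogate and prior, small Gaussian noise, $B=d\log(1/\sigma)$, and a budget below a small power of $1/\sigma$ (Assumption 1). The one for selection also needs $d_y>d$.

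Section 2 defines the tuning problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 discusses their scope.

## 2 Offline tuning of generalised posteriors

### 2.1 Loss profiles

Let $\pi_0$ be the prior, with density $p_0$, and let $z(\vartheta,y)=\|y-\tilde G(\vartheta)\|^2_{\Gamma(\vartheta)}$ be the misfit. Here $\Gamma$ is the noise covariance for the mean GP surrogate, and also includes the GP covariance for the marginal surrogate. Write $\mu_y$ for the law of $z(\cdot,y)$ under $\pi_0$. A *profile* $\phi:[0,\infty)\to\mathbb R$, bounded below, defines
$$p_\phi(\vartheta\mid y)=\frac{e^{-\phi(z(\vartheta,y))}\,p_0(\vartheta)}{Z_\phi(y)},\qquad Z_\phi(y)=\int e^{-\phi}\,d\mu_y .$$
For $B\ge1$, let $\Phi_B$ be the set of nondecreasing profiles with values in $[0,B]$, and put $K=\lceil B\rceil$.

A dynamic weight $w(z)$ with learning rate $\beta$ has profile $\phi(z)=\frac\beta2w^2(z)z$. The IMQ weight gives $\frac\beta2q^2z/(q^2+z)$, which lies in $\Phi_B$ if $\beta q^2/2\le B$. Boundedness is the only property of the loss used in the robustness proof of Reimann et al. (2026, Theorem 3.1). Our $B$ corresponds to their $\beta C(w)/2$.

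### 2.2 Gain and regret

For $(\vartheta,Y)$ as in (1), the *gain* of a conditional density $p$ is
$$S(p)=\mathbb E\,\Lambda,\qquad \Lambda=\log\frac{p(\vartheta\mid Y)}{p_0(\vartheta)} .$$
This is the expected improvement in NLPD over the prior. Writing $z=z(\vartheta,Y)$, we have $S(\phi):=S(p_\phi)=-\mathbb E\phi(z)-\mathbb E\log Z_\phi(Y)$. Raising a profile lowers its normalising constant, so for bounded profiles
$$S(\phi)-S(\phi')\le\mathbb E[\phi'(z)-\phi(z)]\qquad\text{if }\phi\le\phi'.\tag{2}$$

A *procedure* evaluates $G$ at $M$ points, possibly randomly and adaptively, and returns a conditional density $\hat p$. Its regret is
$$\operatorname{Reg}=\sup_{\phi\in\Phi_B}S(\phi)-\mathbb E\,S(\hat p).$$

### 2.3 Select or average

A procedure is a *selector* if $\hat p=p_{\hat\phi}$ for a nondecreasing $\hat\phi:[0,\infty)\to[0,\infty)$, not necessarily bounded. Any tuning of $q$ and $\beta$ for the dynamic IMQ weight is a selector. Table 1 summarises the results in terms of
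$$\psi(x)=x^{2/3}\ \ (x\le1),\qquad \psi(x)=1+\log x\ \ (x\ge1).$$

| Procedures | Minimax regret | Solves for fixed regret $\varepsilon\le1$ |
|---|---|---|
| selectors | $B/\sqrt{M+1}$ | $B^2\varepsilon^{-2}$ |
| all | $\psi\big(B/(M+1)\big)$ | $B\varepsilon^{-3/2}$ |

*Table 1: Orders up to absolute constants, under Assumption 1 with $d_y>d$ and sufficiently small noise.*

## 3 Upper bounds

All procedures in this section use independent pairs $(\vartheta_i,y_i)$ simulated from (1), at one solve each. No regularity is assumed, and $c,C$ are absolute constants.

We handle the normalising constant through a Gumbel process (Maddison et al., 2014). Given $y$, let $\Pi$ be a Poisson process on $[0,\infty)\times\mathbb R$ with intensity $\mu_y(dx)\,e^{-v}dv$. For a bounded profile put
$$a_\Pi(\phi)=\max_{(x,v)\in\Pi}\{v-\phi(x)\}.$$
Then $\mathbb P(a_\Pi(\phi)\le t\mid y)=\exp(-e^{-t}Z_\phi(y))$, that is,
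$$Z_\phi(y)\,e^{-a_\Pi(\phi)}\sim\operatorname{Exp}(1).\tag{3}$$

### 3.1 Selection

**Theorem 3.1 (NLPD tuning).** *Let $M\ge1$, and let $\hat\phi$ maximise the empirical gain over $\Phi_B$ to within $B/\sqrt M$. Then $\operatorname{Reg}\le CB/\sqrt M$.*

*Proof.* It suffices to bound the expected uniform deviation of the empirical gain by $CB/\sqrt M$. The suprema are measurable, since every member of $\Phi_B$ is a pointwise limit of rational step functions in $\Phi_B$.

Consider the functions $f_\phi(\Pi)=a_\Pi(\phi)-a_\Pi(0)\in[-B,0]$ of a point configuration $\Pi$. We have $-\phi(z)=f_\phi(\{(z,0)\})$, and $\log Z_\phi(y)=\mathbb E[f_\phi(\Pi)\mid y]$ by (3). By Jensen's inequality, it is enough to bound the uniform deviation of $\{f_\phi\}$ under an arbitrary law of configurations.

Suppose that $\Pi_1,\dots,\Pi_n$ are $t$-shattered. This means that there are numbers $r_i$ such that, for each index set $I$, some $\phi\in\Phi_B$ has $a_{\Pi_i}(\phi)\ge r_i+t$ on $I$ and $a_{\Pi_i}(\phi)\le r_i$ off $I$. Let $\phi_i$ belong to $I=\{i\}$, and let $(x_i,v_i)\in\Pi_i$ attain $a_{\Pi_i}(\phi_i)$. If $j\ne i$ and $x_i\le x_j$, then
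$$\phi_i(x_i)+t\le v_i-r_i\le\phi_j(x_i)\le\phi_j(x_j).$$
Sorting the $x_i$ gives $n\le1+B/t$.

By Mendelson and Vershynin (2003, Theorem 1), a class bounded by $1$ with $t$-shattering dimension $\operatorname{vc}(t)$ has $L^2$ metric entropy at most $C\operatorname{vc}(c\epsilon)\log(2/\epsilon)$ at scale $\epsilon<1$, under every probability measure. For $\{f_\phi/B\}$ this is at most $C\epsilon^{-1}\log(2/\epsilon)$. Its square root is integrable, so symmetrisation and Dudley's entropy bound finish the proof. ∎

### 3.2 Averaging with few solves

We use the progressive mixture of Barron (1987) and Catoni (2004) in the following form.

**Lemma 3.2 (Averaging).** *Let $(\vartheta_k,y_k,\Pi_k)$, $k\le N$, be independent copies of $(\vartheta,Y,\Pi)$, where $\Pi$ is drawn given $Y$ alone. For $\delta$ in a countable set with probability weights $\rho$, let $p^\delta_k$ be a density equivalent to $p_0$, determined by the first $k-1$ triples and $(y_k,\Pi_k)$. There is a mixture $\hat p$ of these densities, using $N-1$ solves, such that for every random index $\delta^*$*
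$$N\,\mathbb ES(\hat p)\ge\sum_{k\le N}\mathbb E\log\frac{p_k^{\delta^*}(\vartheta_k)}{p_0(\vartheta_k)}-\mathbb E\log\frac1{\rho(\delta^*)} .$$

*Proof.* Let $\hat p_k$ mix the $p^\delta_k$ with weights proportional to $\rho(\delta)\prod_{i<k}p_i^\delta(\vartheta_i)$. Then $\prod_k\hat p_k(\vartheta_k)=\sum_\delta\rho(\delta)\prod_kp_k^\delta(\vartheta_k)$, which is at least the term at $\delta^*$. Define $\hat p(\cdot\mid y)$ by substituting $y$ for $y_k$ in $\hat p_k$ and averaging over $\Pi_k$ and $k$. Apply Jensen's inequality. ∎

When $M$ is much smaller than $B$, we describe the unknown profile by one integer per observation. This encoding was suggested by the entropy argument that Palmer and Pálvölgyi (2021) use to count stable matchings.

**Theorem 3.3 (Few solves).** *For every $M\ge0$, an averaging procedure has*
$$\operatorname{Reg}\le2\log\Big(1+\frac K{M+1}\Big)+6 .$$

*Proof.* Put $N=M+1$. For $\delta\in\mathbb N_0^N$, start from $\phi_0=0$ and define
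$$A_k=\lfloor a_{\Pi_k}(\phi_{k-1})\rfloor-\delta_k,\qquad c_k(x)=\max\{\lfloor v\rfloor:(x',v)\in\Pi_k,\ x'\le x\}-A_k,$$
$$\phi_k=\min\{K,\max(\phi_{k-1},c_k)\},$$
with $\max\emptyset=-\infty$. We apply Lemma 3.2 with $p_k^\delta=p_{\phi_k}(\cdot\mid y_k)$. Under $\rho$, the $\delta_k$ are independent geometric variables with means $K/k$.

By (2), at a cost of $1$ we may compare with an integer-valued $\phi\in\Phi_K$. Choose $\delta^*$ so that $A_k=\lfloor a_{\Pi_k}(\phi)\rfloor$. Then $c_k\le\phi$, so by induction $\phi_k\le\phi$ and $\delta_k^*\ge0$. For this choice the $c_k$ are independent and identically distributed, and $\phi_k=\max(0,c_1,\dots,c_k)$.

*Cost of the index.* Call a level $\ell\in\{1,\dots,K\}$ *new* at step $k$ if $\{c_k\ge\ell\}\not\subset\{\phi_{k-1}\ge\ell\}$. Let $R_k$ count the new levels. The sets $\{c_i\ge\ell\}$, $i\le k$, are totally ordered by inclusion, so at most one is strictly largest. Exchangeability gives $\mathbb ER_k\le K/k$.

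At a point attaining $a_{\Pi_k}(\phi_{k-1})$ we have $c_k(x)\ge\phi_{k-1}(x)+\delta_k^*$. Hence $\delta_k^*\le R_k$, and step $k$ contributes to $\mathbb E\log(1/\rho(\delta^*))$ the amount
$$\log(1+K/k)+\log(1+k/K)\,\mathbb E\delta_k^*\le\log(1+K/k)+1.\tag{4}$$

*Cost of the prediction.* Since $\phi_k\le\phi$, using $\phi_k$ in place of $\phi$ loses at most $\log(Z_{\phi_k}(y_k)/Z_\phi(y_k))$. For $(x,v)\in\Pi_k$, let $A'$ and $\phi'$ be the values of $\lfloor a_{\Pi_k}(\phi)\rfloor$ and $\phi_k$ after this point is deleted. Call the point *pivotal* if
$$\phi'(x)+1\le\lfloor v\rfloor-A'\le\phi(x).$$
For a pivotal point $A_k=A'$, and the level $\lfloor v\rfloor-A_k$ is new. Two pivotal points cannot share a level: if the one further right is deleted, the other still raises $\phi'$ to that level. So there are at most $R_k$ pivotal points.

The Mecke formula states that $\mathbb E\sum_{\xi\in\Pi}g(\xi,\Pi\setminus\{\xi\})$ is the integral of $\mathbb Eg(\xi,\Pi)$ against the intensity, for $g\ge0$ (Last and Penrose, 2017, Chapter 4). Applied conditionally on $\phi_{k-1}$ and $y_k$, it gives
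$$\frac Kk\ge\mathbb E\int\!\!\int_{A_k+\phi_k(x)+1}^{A_k+\phi(x)+1}e^{-v}\,dv\,\mu_{y_k}(dx)=\mathbb E\big[e^{-A_k-1}(Z_{\phi_k}-Z_\phi)\big].$$
Let $W=Z_\phi e^{-a_{\Pi_k}(\phi)}$, which is standard exponential by (3). As $A_k\le a_{\Pi_k}(\phi)$, we get $\mathbb E[WZ_{\phi_k}/Z_\phi]\le1+eK/k$. Jensen's inequality and $\mathbb E\log W\ge-1$ yield
$$\mathbb E\log(Z_{\phi_k}/Z_\phi)\le\log(1+K/k)+2.\tag{5}$$
Finally, $\sum_{k\le N}\log(1+K/k)=\log\binom{N+K}N\le N+N\log(1+K/N)$. Average (4) and (5) over $k$ and add the initial cost of $1$. ∎

### 3.3 Averaging with many solves

Under misspecification, rounding a profile deterministically can cause a first-order loss. We instead round it without bias, in the spirit of Maurey's argument (Pisier, 1981). The candidate profiles are built from part of the sample, as in Hopkins et al. (2022).

**Theorem 3.4 (Many solves).** *For $M\ge24B$, an averaging procedure has $\operatorname{Reg}\le C(B/M)^{2/3}$.*

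*Proof.* To remove ties, append an independent uniform mark to the parameter and order the pairs (misfit, mark) lexicographically. Profiles may now depend on the mark. Integrating it out at the end does not lower the gain, by Jensen's inequality.

Let $N=2^J$ be the largest power of two with $3(N-1)\le M$, and form three batches of $N-1$ pairs. Put $V=2K$ and $\kappa=V^{2/3}N^{1/3}$. Since $N>M/6\ge V$, it suffices to prove the bound $C\kappa/N$. Fix $\phi\in\Phi_B$.

*Step 1: a coarse profile.* Let $x^+$ be the smallest misfit in the first batch with $x^+\ge x$. If there is none, read $\phi(x^+)=K$. Set
$$\phi_1(x)=\lceil\phi(x^+)\rceil,\qquad\phi_2=\max(\phi,\phi_1-1),\qquad u=\phi_1-\phi_2 .$$
Whatever $\phi$ is, $\phi_1$ lies in a set $\mathcal N_1$ of at most $\binom{N+K}K$ nondecreasing step functions determined by the batch. The function $u$ has values in $[0,1]$ and total variation at most $V$.

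A fresh misfit $z$ is exchangeable with the batch, and the increments of $\phi$ between consecutive points sum to at most $K$. By (2),
$$S(\phi)-\mathbb ES(\phi_2)\le\mathbb E[\phi(z^+)-\phi(z)]\le K/N.\tag{6}$$

*Step 2: the candidates.* For each $\phi_1\in\mathcal N_1$, produce one number from each pair $(\vartheta_i,y_i)$ of the second batch. With probability $1/2$ take $z(\vartheta_i,y_i)$. Otherwise take $z(\vartheta',y_i)$ with $\vartheta'\sim p_{\phi_1}(\cdot\mid y_i)$. Given the first batch, these numbers are independent with law $\lambda=(P+\bar P)/2$, where $P$ and $\bar P$ are the laws of the two alternatives. They cut the misfit axis into $N$ intervals. For $0\le j\le J$, group these into $2^j$ *cells of level $j$*, each made of $N2^{-j}$ consecutive intervals.

Put $\epsilon_j=(2^j/N)^{1/2}$. Let $\mathcal N$ consist of all profiles $\phi_1-\sum_{j=0}^Jg_j$ with $\phi_1\in\mathcal N_1$ and $\sum_jg_j\le5$. Here $g_j$ is constant on the cells of level $j$, and its $2^j$ values are nonnegative multiples of $\epsilon_j$ with sum at most $2V$. The set $\mathcal N$ does not depend on $\phi$.

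For integers $1\le a\le b$,
$$\log\binom{a+b}a\le a\big(1+\log(1+b/a)\big)\le4a^{3/4}b^{1/4}.$$
Write $2^j=\kappa t_j$, so that $V/\epsilon_j=\kappa t_j^{-1/2}$. The $t_j$ form a geometric sequence, and therefore
$$\log|\mathcal N|\le4K^{3/4}N^{1/4}+8\kappa\sum_j\min\big(t_j^{5/8},t_j^{-1/8}\big)\le C\kappa.\tag{7}$$

*Step 3: approximation on cells.* Return to the $\phi_1$ of Step 1, and condition on the first batch. Let $u_j$ equal the infimum of $u$ on each cell of level $j$. We claim that
$$\mathbb E\int(u-u_j)\,d\lambda\le2V2^{-j}.\tag{8}$$
To see this, pool a fresh draw from $\lambda$ with the $N-1$ cutting points. Its rank $i$ is uniform and independent of the pooled order statistics. With $b=N2^{-j}$, its cell lies between the order statistics of ranks $i-b$ and $i+b$, where ranks out of range stand for the ends of the axis. The variations of $u$ over these $N$ ranges sum to at most $2bV$, which proves (8).

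The profile $\phi_3=\phi_1-u_J$ dominates $\phi_2$. As $P\le2\lambda$, (2) and (8) give
$$\mathbb E[S(\phi_2)-S(\phi_3)]\le4V/N.\tag{9}$$

*Step 4: unbiased rounding.* Put $d_0=u_0$ and $d_j=u_j-u_{j-1}\ge0$. In each cell of level $j-1$, the function $d_j$ vanishes on one child. On the other it is at most the oscillation of $u$ over the parent. So the $2^j$ values of $d_j$ sum to at most $V$, and $\mathbb E\int d_j\,d\lambda\le4V2^{-j}$ by (8). Both bounds also hold for $j=0$.

Let $D_i$ be the partial sums of these values, and let the $U_j$ be independent and uniform on $[0,1)$. On the $i$th cell define
$$g_j=\epsilon_j\big(\lfloor D_i/\epsilon_j+U_j\rfloor-\lfloor D_{i-1}/\epsilon_j+U_j\rfloor\big).$$
Pointwise, $g_j$ has mean $d_j$, differs from it by at most $\epsilon_j$, and has variance at most $\epsilon_j\min(\epsilon_j,d_j)$. Its values sum to at most $V+\epsilon_j\le2V$. Thus $\Delta=\sum_j(g_j-d_j)$ is centred, $|\Delta|\le4$, and $\phi_3-\Delta\in\mathcal N$. Moreover,
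$$S(\phi_3)-S(\phi_3-\Delta)=-\int\Delta\,dP+\mathbb E_Y\log\int e^{\Delta(z(t,Y))}p_{\phi_3}(t\mid Y)\,dt .$$
The first term has mean zero over the $U_j$. For the second, use $\log x\le x-1$ and $\mathbb E_Ue^\Delta-1\le C\operatorname{Var}_U\Delta$. We have $p_{\phi_3}\le e\,p_{\phi_1}$ because $0\le u_J\le1$, and $\bar P\le2\lambda$. Hence the expected difference is at most
$$C\,\mathbb E\int\operatorname{Var}_U\Delta\,d\lambda\le C\sum_j\min\big(\epsilon_j^2,\epsilon_jV2^{-j}\big)=C\frac\kappa N\sum_j\min\big(t_j,t_j^{-1/2}\big)\le C\frac\kappa N .$$
Together with (6) and (9), this shows $\mathbb E\max_{\mathcal N}S\ge S(\phi)-C\kappa/N$. Apply Lemma 3.2 to the third batch with uniform weights on $\mathcal N$, and use (7). ∎

**Remark 1.** Both procedures mix posteriors whose profiles oscillate by at most $K+5$. Their output is therefore proportional to $e^{-L(\vartheta,y)}p_0(\vartheta)$ with $0\le L\le B+6$. Averaging keeps the bounded loss on which global bias robustness rests.

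## 4 Lower bounds

**Assumption 1.** Fix an integer $s\ge1$ and a finite set $X\subset T$ of training points.

- $T$ is compact and convex with nonempty interior, and $p_0$ is positive and Lipschitz on $T$.
- $\tilde G$ is $C^\infty$ near $T$ and injective on $T$, and its Jacobian has rank $d$ on $T$.
- The noise is $\mathcal N(0,\sigma^2I)$, and the misfit uses $\Gamma=\sigma^2I$.
- $B=d\log(1/\sigma)$ and $0\le M\le\sigma^{-1/(40s)}$.

The true model ranges over
$$\mathcal C=\{G\in C^s(T;\mathbb R^{d_y}):\ G=\tilde G\text{ on }X,\ \|G-\tilde G\|_{C^s}\le1\}.$$
All these models produce the same training data. The choice of $B$ reflects that a posterior concentrated at the noise scale has density of order $\sigma^{-d}=e^B$.

In this section $\sigma$ is sufficiently small. Its threshold and the constants in $O(\cdot)$ may depend on $T,p_0,\tilde G,X,s$, but not on $M$ or the procedure. We regard profiles as functions of the distance $r=|y-\tilde G(\vartheta)|$.

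### 4.1 Hidden surrogate errors

Put $\nu=\sigma^{1/4}$ and $h=\sigma^{1/(20s)}$, so that $M\le h^{-1/2}$. Define
$$A=(D\tilde G^\top D\tilde G)^{1/2},\qquad b=\log(\det A/p_0).$$
If $d_y>d$, fix a smooth unit field $n$ orthogonal to the range of $D\tilde G$. It exists because $T$ is contractible.

Tile $\mathbb R^d$ by cubes of side $h$. Keep those that lie in $T$, have distance at least $h$ from $\partial T$, and avoid $X$. The *core* of a kept cube is the concentric cube of side $h-h^2$. The cores have total prior mass $1-O(h)$. Let $\chi:T\to[0,1]$ be smooth, equal to one on the cores and supported in the interiors of the kept cubes, with $\|\chi\|_{C^s}=O(h^{-2s})$.

Give each kept cube a label, either a vector $v\in\mathbb R^d$ with $|v|\le3\nu$ or the symbol $\perp$. On that cube set, respectively,
$$G(\vartheta)=\tilde G\big(\vartheta+\chi(\vartheta)A(\vartheta)^{-1}v\big)\qquad\text{or}\qquad G(\vartheta)=\tilde G(\vartheta)+\nu\chi(\vartheta)n(\vartheta).$$
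Elsewhere put $G=\tilde G$. Then $\|G-\tilde G\|_{C^s}=O(\nu h^{-2s})\to0$, so $G\in\mathcal C$.

The labels will be independent and identically distributed given a hidden variable $\omega$. It suffices to bound the regret from below on average over $G$. A solve reveals at most one label. We give the procedure that label, and further labels if necessary until exactly $M$ cubes have been opened. Let $\mathcal D$ consist of these labels and the procedure's internal randomness.

Given $\omega$, each newly opened label is a fresh draw, however its cube was chosen. Given $\omega$ and $\mathcal D$, the unopened labels keep their original law. Call $\vartheta$ *good* if it lies in the core of an unopened cube. Given $\mathcal D$, this has probability $1-O(h^{1/2})$. Also, $|\eta|\le\sigma^{7/8}$ with probability $1-O(h)$.

The first lemma shows that the exceptional events add only $O(Bh^{1/2})$ to the gain of any procedure.

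**Lemma 4.1 (Truncation).** *For every $G\in\mathcal C$ and every conditional density $p$, $\mathbb E(\Lambda-2B)_+=O(h)$.*

*Proof.* Let $p_G$ be the exact posterior. The maps in $\mathcal C$ are uniformly Lipschitz, and a ball of radius $\sigma$ about $\vartheta$ has prior mass of order $e^{-B}$. Restricting the evidence integral to that ball gives
$$\log\frac{p_G(\vartheta\mid Y)}{p_0(\vartheta)}\le B+O(1+|\eta|/\sigma).$$
Thus $\Lambda-2B\le[\log(p/p_G)-B/2]+[O(1+|\eta|/\sigma)-B/2]$. Apply $x_+\le e^x$ to each bracket and use $\mathbb E[p/p_G]\le1$. The result is $O(e^{-B/2})=O(h)$. ∎

Write $F_y(r)=\pi_0\{t:|y-\tilde G(t)|\le r\}$, and $\operatorname{vol}(r)$ for the volume of a ball of radius $r$ in $\mathbb R^d$.

**Lemma 4.2 (Prior volumes).** *Let $\vartheta$ lie in a core, let $|\eta|\le\sigma^{7/8}$, and put $y=G(\vartheta)+\eta$.*

*(a) For a label $v$, $|y-\tilde G(\vartheta)|=(1+O(\nu))|v|+O(\sigma^{7/8})$, and*
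$$F_y(r)=(1+O(\nu))e^{-b(\vartheta)}\operatorname{vol}(r)\qquad\text{for }\sigma^{1/2}\le r\le4\nu .$$

*(b) For the label $\perp$, $\nu-\sigma^{7/8}\le|y-\tilde G(\vartheta)|\le r_0:=(\nu^2+\sigma)^{1/2}$. Moreover, $F_y(r_0)=O(e^{-B/2})$ and*
$$F_y(r)=(1+O(\nu))e^{-b(\vartheta)}\operatorname{vol}\big(\sqrt{r^2-\nu^2}\big)\qquad\text{for }2\nu\le r\le4\nu .$$

*Proof.* The map $\tilde G$ is bi-Lipschitz on $T$, so only points within $O(\nu)$ of $\vartheta$ matter. This neighbourhood lies in $T$, since $\nu=o(h)$. On it,
$$p_0(t)=(1+O(\nu))p_0(\vartheta),\qquad|\tilde G(t)-\tilde G(t')|=(1+O(\nu))|A(\vartheta)(t-t')| .$$
This gives (a), because the noise changes a radius $r\ge\sigma^{1/2}$ by a relative amount of at most $\nu$.

For (b), the bounds on $|y-\tilde G(\vartheta)|=|\nu n+\eta|$ are immediate. Taylor's formula gives $\langle n(\vartheta),\tilde G(t)-\tilde G(\vartheta)\rangle=O(|t-\vartheta|^2)$. Hence
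$$|y-\tilde G(t)|^2=\nu^2+(1+O(\nu))|A(\vartheta)(t-\vartheta)|^2+O(\sigma^{9/8}),$$
and both volume estimates follow. ∎

### 4.2 Selection

Reimann et al. (2026) observe that a dynamic weight responds in the same way to a wrong parameter and to a wrong surrogate. The next proof turns this into a lower bound. A normal error rewards a jump in the profile, and a tangential error penalises that jump by the same amount. The selector must then guess which kind is more frequent. The two-point scheme is of the type used by Hazan et al. (2014).

**Theorem 4.3 (Lower bound for selectors).** *Let Assumption 1 hold with $d_y>d$ and $\sigma$ sufficiently small. Every selector satisfies*
$$\sup_{G\in\mathcal C}\operatorname{Reg}\ge\frac B{2000\sqrt{M+1}} .$$

*Proof.* Let $\omega$ be a uniform sign and $\epsilon=1/(100\sqrt{M+1})$. Each label is $\perp$ with probability $\frac12+\omega\epsilon$, and otherwise is a fixed vector of length $3\nu$. For a large fixed $C_1$, put
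$$r_1=(1-C_1\nu)\nu,\qquad r_2^\pm=3(1\pm C_1\nu)\nu,$$
$$b_\perp=b(\vartheta)-\log\operatorname{vol}(\sqrt8\,\nu),\qquad b_\parallel=b(\vartheta)-\log\operatorname{vol}(\nu).$$
Both $b_\perp$ and $b_\parallel$ equal $B/4+O(1)$. Suppose that $\vartheta$ is good and $|\eta|\le\sigma^{7/8}$. By Lemma 4.2, the distance $|Y-\tilde G(\vartheta)|$ lies in $[r_1,r_0]$ for the label $\perp$ and in $[r_2^-,r_2^+]$ otherwise.

*The selector.* Put $x=\min\{2B,\hat\phi(r_2^-)-\hat\phi(r_1)\}\in[0,2B]$, a function of $\mathcal D$. Monotonicity gives $Z_{\hat\phi}(Y)\ge e^{-\hat\phi(r)}F_Y(r)$ for every $r$. Take $r=r_2^-$ for the label $\perp$ and $r=r_1$ otherwise. In the two cases we obtain
$$\min(\Lambda,2B)\le b_\perp+x+O(\nu),\qquad\min(\Lambda,2B)\le b_\parallel-x+O(\nu).\tag{10}$$

*The competitor.* Put $\tau=B/8+\omega B/16$. Let $\phi\in\Phi_B$ equal $0$ on $[0,r_0]$, $\tau$ on $(r_0,r_2^+]$, and $B$ beyond. Then
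$$Z_\phi(Y)\le F_Y(r_0)+e^{-\tau}F_Y(r_2^+)+e^{-B}.$$
We have $B/16\le\tau\le3B/16$ and $e^{-B/16}\le h$. By Lemma 4.2, the right side is $(1+O(h))e^{-\tau-b_\perp}$ for the label $\perp$ and $(1+O(h))e^{-b_\parallel}$ otherwise. In the two cases, $p_\phi$ therefore has
$$\Lambda\ge b_\perp+\tau-O(h),\qquad\Lambda\ge b_\parallel-\tau-O(h).\tag{11}$$
On the exceptional events it has $\Lambda\ge-B$.

*Comparison.* Subtract (10) from (11), average over the unopened label, and use Lemma 4.1. The average regret is at least
$$2\epsilon\,\mathbb E[\omega(\tau-x)]-O(Bh^{1/2}).$$
The two label distributions have Kullback–Leibler (KL) divergence at most $16\epsilon^2$. By Pinsker's inequality, the two laws of $\mathcal D$ are within $\sqrt{8M}\,\epsilon\le1/32$ in total variation. Hence $\mathbb E[\omega x]\le B/32$, while $\mathbb E[\omega\tau]=B/16$. The regret is at least $\epsilon B/16-O(Bh^{1/2})$, and the error term is negligible because $M\le h^{-1/2}$. ∎

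### 4.3 Arbitrary procedures

We reduce the problem to density estimation. The first construction in the next lemma is Assouad's method on geometric bins, as in Birgé (1987).

**Lemma 4.4 (Monotone densities).** *Let $B\ge12$ and $M\ge0$. There is a finite family $(f_\omega)$ of nonincreasing densities on $[0,e^{B/4}]$, each constant on $[0,1]$, with the following property. For uniform $\omega$, every estimator $\hat f$ based on $M$ draws from $f_\omega$ has*
$$\mathbb E\operatorname{KL}(f_\omega\|\hat f)\ge c\,\psi\big(B/(M+1)\big),$$
*where $c>0$ is absolute.*

*Proof.* First let $M\ge B$. Put $\epsilon=(B/M)^{1/3}$ and $L=\lfloor B/(4\epsilon)\rfloor$, so that $L\epsilon\ge\max(2,B/8)$. Start from the density proportional to $2$ on $[0,1]$, to $(1+\epsilon)^{1-j}$ on $I_j=((1+\epsilon)^{j-1},(1+\epsilon)^j]$ for $1\le j\le L$, and to zero beyond. Each $I_j$ has mass between $1/(2L)$ and $1/L$.

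For $\omega\in\{0,1\}^L$ and each $j$ with $\omega_j=1$, multiply the density by $1+\epsilon/4$ on the left half of $I_j$ and by $1-\epsilon/4$ on the right half. The resulting $f_\omega$ is nonincreasing. If $\omega$ and $\omega'$ differ in one coordinate, then $\alpha=\int(\sqrt{f_\omega}-\sqrt{f_{\omega'}})^2$ satisfies
$$\frac{\epsilon^2}{150L}\le\alpha\le\frac{\epsilon^2}{50L}.$$
The two sample laws are therefore within $\sqrt{M\alpha}\le1/2$ in total variation. On the bin where the densities differ, the two squared Hellinger errors of any estimator sum to at least $\alpha/2$. Each bin thus contributes at least $\alpha/8$ on average. Since $\operatorname{KL}(f\|\hat f)\ge\int(\sqrt f-\sqrt{\hat f})^2$, the risk is at least $\epsilon^2/1200$.

Now let $M<B$. The family for $\lceil B\rceil$ draws still gives a positive absolute lower bound. If $L=\lfloor B/(8M+8)\rfloor\ge1$, there is a second construction. Split $\{1,\dots,(2M+2)L\}$ into $2M+2$ groups of size $L$, and choose $\omega_j$ uniformly from group $j$. Let $f_\omega$ be the equal mixture of the uniform densities on $[0,e^{\omega_j}]$.

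Reveal the component of each draw together with its $\omega_j$. At least half of the components remain unseen. Let $E$ be the union of $(e^{\omega_j-1},e^{\omega_j}]$ over the unseen $j$. Then $\int_Ef_\omega\ge0.3$. Given what was revealed, each point lies in $E$ with probability at most $1/L$, so $\mathbb E\int_E\hat f\le1/L$. The variational formula for KL, with test function $\mathbf 1_E\log L$, gives
$$\mathbb E\operatorname{KL}(f_\omega\|\hat f)\ge0.3\log L-\mathbb E\log\Big(1+L\int_E\hat f\Big)\ge0.3\log L-\log2 .$$
The better of the two families proves the claim. ∎

**Theorem 4.5 (Lower bound for all procedures).** *Let Assumption 1 hold with $\sigma$ sufficiently small. Every procedure satisfies*
$$\sup_{G\in\mathcal C}\operatorname{Reg}\ge c\,\psi\big(B/(M+1)\big),$$
*where $c>0$ is absolute.*

*Proof.* Use vector labels $v$ with uniform direction, such that $(|v|/\sigma^{1/2})^d$ has the density of Lemma 4.4. From now on, write $f_\omega$ for the density of $v$ itself. It is a mixture
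$$f_\omega(v)=\int\frac{\mathbf 1\{|v|\le\rho\}}{\operatorname{vol}(\rho)}\,m_\omega(d\rho)$$
over radii $\rho\in[\sigma^{1/2},\nu]$. Put $\bar f=\mathbb E[f_\omega\mid\mathcal D]$. Every such mixture $f$ has $\int f\log f=O(B)$.

*The procedure.* Let $Q$ be the law of $\tilde G(t)+\eta$ with $t\sim\pi_0$. Fix $\mathcal D$ and a good $\vartheta$, and let $P_\vartheta$ be the conditional law of $Y$. Then $Y=\tilde G(\vartheta')+\eta$, where $\vartheta'=\vartheta+A(\vartheta)^{-1}v$ and $v\sim\bar f$. Data processing and a change of variables give
$$\operatorname{KL}(P_\vartheta\|Q)\le\operatorname{KL}(\operatorname{law}(\vartheta')\|\pi_0)=\int\bar f\log\bar f+b(\vartheta)+O(\nu).$$
The variational formula gives $\int\Lambda\,dP_\vartheta\le\operatorname{KL}(P_\vartheta\|Q)+\int e^\Lambda dQ-1$. Since $\hat p$ is a conditional density, $\iint e^\Lambda\,dQ\,d\pi_0=1$. Integrate over good $\vartheta$ and use Lemma 4.1 for the rest. This yields
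$$\mathbb ES(\hat p)\le\mathbb E\int\bar f\log\bar f+\int b\,d\pi_0+O(Bh^{1/2}).\tag{12}$$

*The competitor.* For a large fixed $C_1$, define
$$g(r)=\nu+\int\frac{\mathbf 1\{r\le(1+C_1\nu)\rho\}}{\operatorname{vol}(\rho)}\,m_\omega(d\rho),\qquad\phi=\log\frac{g(0)}g .$$
Since $g(0)/\nu=O(\sigma^{-d/2-1/4})=o(e^B)$, we have $\phi\in\Phi_B$. For $\vartheta$ in a core and $|\eta|\le\sigma^{7/8}$, Lemma 4.2(a) gives
$$g(|Y-\tilde G(\vartheta)|)\ge f_\omega(v),\qquad\int g(|Y-\tilde G(t)|)\,\pi_0(dt)\le(1+O(\nu))e^{-b(\vartheta)}.$$
Elsewhere $\Lambda\ge-B$. Consequently,
$$\mathbb ES(\phi)\ge\mathbb E\int f_\omega\log f_\omega+\int b\,d\pi_0-O(Bh).\tag{13}$$

*Comparison.* By (12) and (13), the average regret is at least $\mathbb E\operatorname{KL}(f_\omega\|\bar f)-O(Bh^{1/2})$. The density $\bar f$ is an estimator from $M$ independent draws, and passing to the radial variable preserves the divergence. So Lemma 4.4 applies. The error term is negligible because $\psi(B/(M+1))\ge h^{1/3}/2$. ∎

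**Corollary 4.6 (Minimax regret).** *Under Assumption 1, for sufficiently small $\sigma$, the minimax regret over $\mathcal C$ is of order $\psi(B/(M+1))$. If also $d_y>d$, the minimax regret of selectors is of order $B/\sqrt{M+1}$. The implied constants are absolute.*

*Proof.* For all procedures, combine Theorem 4.5 with Theorem 3.3 when $M<24B$, and with Theorem 3.4 otherwise. For selectors, combine Theorems 3.1 and 4.3. When $M=0$, the profile $\phi=0$ has regret at most $B$. ∎

**Remark 2.** Both competitors vanish for $r\le\sigma^{1/2}$, that is, for $z\le1/\sigma$. For small $\sigma$ they therefore correspond to $\beta=1$ and a weight $w\le1$, and an arbitrarily small perturbation makes $w$ positive. The lower bounds thus persist if the benchmark is restricted to weights with range $(0,1]$, as in Reimann et al. (2026).

## 5 Discussion, challenges and conclusion

Extended to all nondecreasing bounded profiles, the NLPD tuning of Reimann et al. (2026) is an optimal selector in the regime of Corollary 4.6. No other selection criterion or placement of solves improves its worst-case order, and neither does a larger bound on the selected loss. Giving up the single weight does improve it. Averaging lowers the budget for constant regret from order $d^2\log^2(1/\sigma)$ to order $d\log(1/\sigma)$, and no procedure needs fewer solves in order. The latter statement includes static weights, marginal GP likelihoods and retrained surrogates as procedures.

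The gap arises when some parameters have normal surrogate errors and others tangential ones. A single profile must trade one kind against the other over a range of order $B$. An equal mixture of the two competitors in Theorem 4.3 loses at most $\log2$ against either.

Several questions remain open. We count only solves of the true model, and our averaging procedures mix very many profiles, so we do not claim that they are computationally efficient. The benchmark contains dynamic weights only, and Theorem 4.3 does not cover the selection of a static weight or the case $d_y=d$. The lower bounds are asymptotic in the noise level and stop before the budget is large enough to remove the surrogate error. Finally, the results concern expected NLPD, and they do not imply coverage of credible sets.
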